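\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry,booktabs,tabularx,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}

\title{Cross-Fitted Covariate Adjustment under Complete Randomization: A Short Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why may a cross-fitted score be treated as fixed, when complete randomization ties the held-out assignments to the training assignments? \citet{fu2026} prove that the resulting covariate-adjusted estimator is asymptotically linear and normal, and that the usual confidence interval is conservative. This note gives a shorter proof of their theorem under the same hypotheses. It rests on one elementary identity: the second moment of a linear form in exchangeable variables is determined by its values in two fixed directions. The identity gives the exact variance, removes the learned score from the analysis, and reduces normality to the case of independent summands. No finite-population central limit theorem is assumed. The same proof allows folds of any sizes and a growing number of folds.
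\end{abstract}

\section{Introduction}

Imagine an analyst who has run a completely randomized experiment. She divides the units into folds, predicts the outcomes in each fold from the other folds, and compares the mean residuals of the two arms. Can she proceed as though the predictions had been fixed in advance? How much theory is needed to justify doing so?

The obstacle is dependence. The number of treated units is fixed, so the training data reveal how many held-out units were treated, and a learner may use that information. \citet[Theorem~1]{fu2026} show that it does no first-order harm. They ask only that the predictions converge in probability to some fixed score, at any rate.

This note reproves their theorem in full. The idea is to separate the length of the prediction-error vector from its direction. The length is small by assumption. The direction is chosen by the learner, but the choice hardly matters. Assignments in a held-out fold are exchangeable, so the mean squared imbalance in any learned direction is at most the sum of the mean squared imbalances in two fixed directions. The identity behind this observation, Lemma~\ref{lem:two}, also does the other two probabilistic jobs in the proof, as Table~\ref{tab:compare} shows.

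\begin{table}[htbp]
\centering\small
\caption{The probabilistic steps of the two proofs}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.15\linewidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.31\linewidth}@{}}
\toprule
Step & \citet{fu2026} & This note\\
\midrule
Exact variance & Expand the covariances of the assignments. & Lemma~\ref{lem:two} for all units.\\
\addlinespace
Effect of learning the score & Split each fold into a centered term and a drift. Treat the first by conditional Chebyshev, truncation and bounded convergence. Treat the second by hypergeometric moments and a product of stochastic orders. & Lemma~\ref{lem:two} for one fold, then Markov's inequality.\\
\addlinespace
Normal limit & Verify a maximal-term condition and cite the finite-population central limit theorem. & Lemma~\ref{lem:two} for H\'ajek's coupling, then Lyapunov's theorem.\\
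\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:earlier} reviews earlier arguments. Section~\ref{sec:framework} states the theorem, together with the decision theorem that motivates the estimator. Section~\ref{sec:imbalance} presents the finite-sample inequality that shortens the proof. The Supplementary Information contains complete proofs, none of which relies on a result of Fu and Green.

\section{Approaches to Cross-Fitting and Dependent Assignment}
\label{sec:earlier}

Earlier work handles the relation between training and held-out data in three ways.

\paragraph{Independent Units.}
With independent observations, the held-out remainder is centered given the training data, and a conditional variance bound controls it \citep{chernozhukov2018}. \citet{wager2016} and \citet{zhang2019} study learned adjustments for experiments whose units are sampled from a superpopulation. Their arguments use that sampling, which is absent when the population is fixed.

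\paragraph{Folds Adapted to the Assignment.}
\citet{lu2025} split the two arms separately, so that the folds are independent experiments given the split. \citet{wang2026} obtain normality and conservative variance estimation whenever the remainder is negligible, and they verify this condition for such folds. This route changes the splitting procedure: in the theorem considered here, folds are drawn without reference to the assignment.

\paragraph{Conditioning on Fold Counts.}
One can instead keep ordinary folds, recenter each at its realized treated fraction, and then account for the recentering. \citet{an2026} develop this approach for a broad class of survey designs by comparing conditional and original inclusion probabilities. \citet{fu2026} carry it out directly for complete randomization. They take normality from the theorem of \citet{hajek1960}, in the form given by \citet{li2017}.

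\paragraph{Summary.}
The proof of Fu and Green is the most direct one I know for this estimator. The two fixed directions used below are the counterparts of their centered term and drift. The saving comes from normalizing the error first, which makes the bound independent of the learner and replaces two limiting arguments by one inequality.

The ingredients are old. Lemma~\ref{lem:two} is the familiar spectral decomposition of an exchangeable second-moment matrix, and the variance formula goes back to \citet{neyman1923}. The coupling proof of normality is due to \citet{hajek1960}; see \citet{lu2023} for its use in regression adjustment. The routine final step, variance estimation, follows Fu and Green. What I have not seen elsewhere is inequality~\eqref{eq:learned} and the resulting derivation of the theorem from a single identity.

\section{The Decision Framework and the Joint Estimator}
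\label{sec:framework}

There are $N$ units with fixed covariates $X_i$ and fixed potential outcomes $Y_i(1),Y_i(0)$. The assignment $Z\in\{0,1\}^N$ is uniform among vectors with $N_1$ ones, where $0<N_1<N$. Put $N_0=N-N_1$, $p=N_1/N$ and $q=1-p$. One observes $Y_i=Y_i(Z_i)$, and the target $\tau$ is the average of the effects $\tau_i=Y_i(1)-Y_i(0)$.

For $A\in\mathbb R^N$, write $\overline A$ for its mean, $\|A\|$ for its Euclidean norm, and $S_A^2=(N-1)^{-1}\sum_i(A_i-\overline A)^2$. In particular, $S_\tau^2$ is the variance of the $\tau_i$. The imbalance of $A$ is
\begin{equation}
\Delta_Z(A)=\frac1{N_1}\sum_{i:Z_i=1}A_i-\frac1{N_0}\sum_{i:Z_i=0}A_i
=\sum_{i=1}^NA_i\xi_i,
\qquad \xi_i=\frac{Z_i-p}{Npq}.
\label{eq:delta}
\end{equation}
The unadjusted estimator is $\widehat\tau_{\DM}=\Delta_Z(Y)$.

\subsection{Ex-Post Bias}

Let $\mathcal F_X$ be generated by the numbers of treated units at each covariate value. Knowing these counts is the same as knowing the covariate distributions of the two arms. The \emph{ex-post bias} is $B=\E(\widehat\tau_{\DM}-\tau\mid\mathcal F_X)$. Let $M_i=qY_i(1)+pY_i(0)$, and let $g_M(x)$ be the average of $M_i$ over the units with $X_i=x$.

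\begin{proposition}[Decision theorem; Fu and Green, Propositions 1--3]
\label{prop:decision}
One has $\widehat\tau_{\DM}-\tau=\Delta_Z(M)$ and $B=\Delta_Z\{g_M(X)\}$. If $a$ is $\mathcal F_X$-measurable and $\widehat\tau_a=\widehat\tau_{\DM}-a$, then
\begin{align}
\MSE(\widehat\tau_{\DM}\mid\mathcal F_X)-\MSE(\widehat\tau_a\mid\mathcal F_X)&=B^2-(B-a)^2,
\label{eq:cond}\\
\MSE(\widehat\tau_{\DM})-\MSE(\widehat\tau_a)&=\Var(B)-\E\{(B-a)^2\}.
\label{eq:uncond}
\end{align}
Under either criterion, $a=B$ is the only optimal correction.
\end{proposition}

The original proof of this proposition is already elementary. A brief one is included below for completeness.

\subsection{Feasible Estimation}

Proposition~\ref{prop:decision} suggests learning a predictor of $M$ and subtracting its imbalance. Divide the units into $V\ge2$ folds $I_1,\dots,I_V$ of prespecified sizes $n_v\geq1$. The partition and any algorithmic seeds are jointly independent of $Z$. For $i\in I_v$, put $\widehat g_i=\widehat g^{(-v)}(X_i)$, where $\widehat g^{(-v)}$ is fitted without the assignments and outcomes in $I_v$. Define
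\[
\widehat\tau_{\dir}=\Delta_Z(Y-\widehat g),
\qquad
\widehat V_{\dir}=\frac{\widehat s_1^2}{N_1}+\frac{\widehat s_0^2}{N_0},
\]
where $\widehat s_z^2$ is the sample variance of $Y_i-\widehat g_i$ in arm $z$.

Take a sequence of populations indexed by $N$, each with a nonrandom reference score $g_i^*=g_N^*(X_i)$. Probabilities refer to the assignment, the partition and the seeds. Set
\[
e_i=\widehat g_i-g_i^*,\qquad u_i(z)=Y_i(z)-g_i^*,\qquad r_i=M_i-g_i^*=qu_i(1)+pu_i(0).
\]

\begin{assumption}[The conditions of Fu and Green]
\label{ass:main}
As $N\to\infty$:
\begin{enumerate}
\item $p\to p_\infty\in(0,1)$, $V$ is fixed, and $n_v/N\to\rho_v\in(0,1)$ for each $v$.
\item $Q_N=\max_v n_v^{-1}\sum_{i\in I_v}e_i^2=\oP(1)$.
\item $N^{-1}\sum_i\{u_i(z)-\overline u(z)\}^4$ is bounded for $z=0,1$. Moreover, $S_r^2/(pq)\to\sigma^2\in(0,\infty)$ and $S_\tau^2\to s_\tau^2<\infty$.
\end{enumerate}
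\end{assumption}

\begin{theorem}[Fu and Green, Theorem 1]
\label{thm:main}
If Assumption~\ref{ass:main} holds, then
\begin{equation}
\widehat\tau_{\dir}-\tau=\Delta_Z(r)+\oP(N^{-1/2}),
\qquad
\sqrt N(\widehat\tau_{\dir}-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2).
\label{eq:main}
\end{equation}
For every $N$,
\begin{equation}
\Var\{\Delta_Z(r)\}=\frac{S_r^2}{Npq}
=\frac{S_{u(1)}^2}{N_1}+\frac{S_{u(0)}^2}{N_0}-\frac{S_\tau^2}{N}.
\label{eq:neyman}
\end{equation}
With $\Phi$ the standard normal distribution function and $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$, the interval $\widehat\tau_{\dir}\pm z_{1-\alpha/2}\widehat V_{\dir}^{1/2}$ covers $\tau$ with probability tending to
\begin{equation}
2\Phi\Bigl(z_{1-\alpha/2}\sqrt{1+s_\tau^2/\sigma^2}\Bigr)-1.
\label{eq:coverage}
\end{equation}
This limit is at least $1-\alpha$, with equality when $s_\tau^2=0$.
\end{theorem}

\section{The Imbalance of a Learned Score}
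\label{sec:imbalance}

By the first identity in Proposition~\ref{prop:decision} and the linearity of $\Delta_Z$,
\begin{equation}
\widehat\tau_{\dir}-\tau=\Delta_Z(r)-\Delta_Z(e).
\label{eq:split}
\end{equation}
The vector $r$ is fixed. The vector $e$ is random, but only in the following way.

\begin{definition}[Cross-fitted vector]
A random vector in $\mathbb R^N$ is \emph{cross-fitted} if, given the partition and the seeds, its restriction to each fold is a function of the assignments outside that fold.
\end{definition}

The prediction error qualifies because each training outcome $Y_i(Z_i)$ is a function of a training assignment.

\begin{proposition}[Fixed and cross-fitted imbalance]
\label{prop:imbalance}
Let $\kappa=1/\{N(N-1)pq\}$. For every fixed vector $A$, $\E\{\Delta_Z(A)\}=0$ and
\begin{equation}
\E\{\Delta_Z(A)^2\}=\frac{S_A^2}{Npq}=\kappa\sum_i(A_i-\overline A)^2\le\kappa\|A\|^2.
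\label{eq:fixed}
\end{equation}
For every cross-fitted vector $e$, with $0/0$ read as $0$,
\begin{equation}
\E\left\{\frac{\Delta_Z(e)^2}{\|e\|^2}\right\}\le2V\kappa.
\label{eq:learned}
\end{equation}
\end{proposition}

Relative to its length, a cross-fitted vector thus obeys the bound for a fixed vector up to a factor $2V$. This holds for every $N$, every learner and all fold sizes. It requires no moments of $e$, which is why convergence in probability can be used without truncation. It also extends the theorem at no extra cost.

\begin{corollary}[Arbitrary folds]
\label{cor:folds}
Let the number and sizes of the folds depend on $N$ in any way. The conclusions of Theorem~\ref{thm:main} hold if $p\to p_\infty\in(0,1)$, condition 3 of Assumption~\ref{ass:main} holds, and
\begin{equation}
V\|e\|^2/N=\oP(1).
\label{eq:weak}
\end{equation}
\end{corollary}

The dependence on $V$ cannot be removed.

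\begin{example}[A learner that counts treated units]
The treated fraction $p_v$ of fold $v$ can be computed from the other folds. Hence $e_i=(p_v-p)/\sqrt N$ for $i\in I_v$ defines a cross-fitted vector. It is a multiple of the orthogonal projection of $\xi$ onto the vectors that are constant on folds. Therefore, by \eqref{eq:fixed},
\[
\E\left\{\frac{\Delta_Z(e)^2}{\|e\|^2}\right\}
=\sum_v\frac{\E\{\Delta_Z(\mathbf 1_{I_v})^2\}}{n_v}
=\kappa\sum_v\Bigl(1-\frac{n_v}N\Bigr)=(V-1)\kappa .
\]
So \eqref{eq:learned} has the right order in $V$. When $V=N$, this learner has $V\|e\|^2/N=pq$ and $\sqrt N\Delta_Z(e)=1$. Then \eqref{eq:main} fails, so $\oP(1)$ cannot be relaxed to $\OP(1)$ in \eqref{eq:weak}. The underlying difficulty for leave-one-out adjustment with fixed arm sizes is well known \citep{wu2018}.
\end{example}

\section{Conclusion}

The theorem of Fu and Green follows from one second-moment identity, applied to all assignments, to the assignments in a fold, and to the difference between complete and Bernoulli randomization. Cross-fitting leaves the folds dependent, but it leaves each held-out fold exchangeable, and that suffices. The argument does not cover designs that lack this symmetry, such as the unequal-probability designs considered by \citet{an2026}.

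\section*{Statement of AI Usage}
This note, including its proofs, was written by Claude, an AI model.

\clearpage
\appendix
\part*{Supplementary Information}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:decision}}

\begin{proof}
Since $Y_i(1)=M_i+p\tau_i$, $Y_i(0)=M_i-q\tau_i$ and $p/N_1=q/N_0=1/N$, the difference in means equals $\Delta_Z(M)+\tau$.

Given $\mathcal F_X$, each arm contains a uniformly chosen subset, of known size, of the units with covariate value $x$. The expected total of $M$ over that subset is its size times $g_M(x)$. Summing over $x$ gives $B=\Delta_Z\{g_M(X)\}$.

Put $\varepsilon=\Delta_Z(M)$. The gain $\varepsilon^2-(\varepsilon-a)^2=2a\varepsilon-a^2$ is affine in $\varepsilon$, so conditioning on $\mathcal F_X$ replaces $\varepsilon$ by $B$. This is \eqref{eq:cond}. Averaging gives \eqref{eq:uncond}, because $\E B=\E\varepsilon=0$ by \eqref{eq:delta}. Both gains are largest exactly when $a=B$.
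\end{proof}

\subsection{Proof of Proposition~\ref{prop:imbalance}}

\begin{lemma}[Two directions suffice]
\label{lem:two}
Let $\eta_1,\dots,\eta_n$ be exchangeable and square-integrable, with $n\ge2$. For every fixed $w\in\mathbb R^n$,
\[
\E\Bigl(\sum_iw_i\eta_i\Bigr)^2
=\Bigl\{\sum_i(w_i-\overline w)^2\Bigr\}\,\E\Bigl(\frac{\eta_1-\eta_2}{\sqrt2}\Bigr)^2
+n\overline w^2\,\E\Bigl(\frac{\eta_1+\dots+\eta_n}{\sqrt n}\Bigr)^2 .
\]
The two weights on the right are nonnegative and sum to $\|w\|^2$.
\end{lemma}

\begin{proof}
The left side is a quadratic form in $w$ that is invariant under permutations. It is therefore a linear combination of $\sum_iw_i^2$ and $(\sum_iw_i)^2$, or equivalently of the two weights. Evaluating at $(1,-1,0,\dots,0)$ and at $(1,\dots,1)$ identifies the coefficients.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:imbalance}]
The $\xi_i$ in \eqref{eq:delta} are exchangeable, have mean zero, and sum to zero. Also,
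\[
\tfrac12\E(\xi_1-\xi_2)^2=\frac{\mathbb P(Z_1=1,Z_2=0)}{(Npq)^2}=\frac{Npq/(N-1)}{(Npq)^2}=\kappa .
\]
Lemma~\ref{lem:two} now gives \eqref{eq:fixed}.

For \eqref{eq:learned}, condition on the partition and the seeds, which does not change the law of $Z$. Write the restriction of $e$ to $I_v$ as $c_vw^{(v)}$, where $c_v\ge0$ and $w^{(v)}$ is a unit vector supported on $I_v$. If $c_v=0$, use a fixed such vector. Since $\sum_vc_v^2=\|e\|^2$, the Cauchy--Schwarz inequality gives
\[
\Delta_Z(e)^2/\|e\|^2\le\sum_v\Delta_Z(w^{(v)})^2 .
\]
Take distinct units $j,k\in I_v$. Given the assignments outside $I_v$, the vector $w^{(v)}$ is fixed and $(\xi_i)_{i\in I_v}$ is exchangeable. Apply Lemma~\ref{lem:two} conditionally, bound both weights by one, and average:
\[
\E\{\Delta_Z(w^{(v)})^2\}
\le\E\Bigl(\frac{\xi_j-\xi_k}{\sqrt2}\Bigr)^2+\E\Bigl(\frac{\sum_{i\in I_v}\xi_i}{\sqrt{n_v}}\Bigr)^2
\le2\kappa .
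\]
The last step is \eqref{eq:fixed} for two fixed unit vectors. If $n_v=1$, then $w^{(v)}$ is fixed up to sign and \eqref{eq:fixed} applies directly. Summing over $v$ proves \eqref{eq:learned}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:folds}}

Apart from Slutsky's lemma, the only limit theorem used is Lyapunov's \citep[Theorem~27.3]{billingsley1995}. It says that if $W_{N1},\dots,W_{NN}$ are independent with mean zero, $\sum_i\E W_{Ni}^2\to\sigma^2\in(0,\infty)$ and $\sum_i\E W_{Ni}^4\to0$, then $\sum_iW_{Ni}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

\begin{proof}
Because $\|e\|^2/N\le Q_N$, Assumption~\ref{ass:main} implies \eqref{eq:weak}. It is therefore enough to work under the hypotheses of the corollary.

\medskip\noindent\emph{Linearization.}
By \eqref{eq:learned} and Markov's inequality, $\Delta_Z(e)^2=\OP(1)\,V\kappa\|e\|^2$. As $\kappa=O(N^{-2})$, this is $\oP(N^{-1})$ by \eqref{eq:weak}. With \eqref{eq:split}, the first part of \eqref{eq:main} follows.

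\medskip\noindent\emph{Exact variance.}
The first equality in \eqref{eq:neyman} is \eqref{eq:fixed}. For the second, put $x=u_i(1)-\overline u(1)$ and $y=u_i(0)-\overline u(0)$ in
\[
(qx+py)^2=qx^2+py^2-pq(x-y)^2,
\]
sum over $i$, and divide by $N(N-1)pq$.

\medskip\noindent\emph{Normal limit.}
Only the law of $\Delta_Z(r)$ matters, so $Z$ may be generated as follows. Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1]$ and treat the units with the $N_1$ smallest values. Put $Z_i'=\mathbf 1\{U_i\le p\}$, $D_i=Z_i-Z_i'$ and $w_i=(r_i-\overline r)/(pq\sqrt N)$. Then
\begin{equation}
\sqrt N\Delta_Z(r)=\sum_iw_i(Z_i'-p)+\sum_iw_iD_i .
\label{eq:couple}
\end{equation}
Condition 3 gives $pq\|w\|^2\to\sigma^2$. It also gives $\sum_iw_i^4=O(N^{-1})$, since $r$ is a convex combination of $u(1)$ and $u(0)$. By Lyapunov's theorem, the first sum in \eqref{eq:couple} converges in law to $\mathcal N(0,\sigma^2)$.

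The treated sets of $Z$ and $Z'$ are nested, so the exchangeable variables $D_i$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. Hence
\[
\tfrac12\E(D_1-D_2)^2\le\E|D_1|=\frac1N\,\E\Bigl|Np-\sum_iZ_i'\Bigr|\le\sqrt{pq/N}.
\]
Since $\overline w=0$, Lemma~\ref{lem:two} bounds the second moment of the last sum in \eqref{eq:couple} by $\|w\|^2\sqrt{pq/N}$, which tends to zero. This completes \eqref{eq:main}.

\medskip\noindent\emph{Coverage.}
Fix an arm $z$, put $b_i=u_i(z)-\overline u(z)$, and let $s_z(\cdot)$ denote the sample standard deviation over that arm. The arm mean of a fixed vector $A$ differs from $\overline A$ by $q\Delta_Z(A)$ or $-p\Delta_Z(A)$. By \eqref{eq:fixed}, this is $\oP(1)$ when $S_A^2$ is bounded. Condition 3 ensures boundedness for both $(b_i)$ and $(b_i^2)$, so $s_z(b)^2=S_{u(z)}^2+\oP(1)$.

Now $\widehat s_z=s_z(b-e)$, and $s_z$ is a seminorm. Thus
\[
|\widehat s_z-s_z(b)|\le s_z(e)\le\|e\|/\sqrt{N_z-1}=\oP(1).
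\]
As $S_{u(z)}^2$ is bounded, $\widehat s_z^2=S_{u(z)}^2+\oP(1)$. By \eqref{eq:neyman}, $N\widehat V_{\dir}\to\sigma^2+s_\tau^2$ in probability. Together with \eqref{eq:main} and Slutsky's lemma, this gives \eqref{eq:coverage}.
\end{proof}

\end{document}
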